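# Learning to Filter from One Label per Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a hidden Markov model from its observations is as hard as learning parities with noise, while it reduces to counting if all hidden states are labelled. This work settles the case in which each training trajectory reveals its hidden state at a single random time. We give a polynomial-time algorithm that learns the optimal filter of every model, without rank, mixing or stability assumptions. For $S$ states, $O$ observations, horizon $H$ and $n$ trajectories, its Kullback–Leibler error is $\tilde O(H^2S^2O/n)$. The minimax error is smaller by a factor $H$ and equals that of fully labelled data, up to logarithms. We prove that this gap is computational: if noisy parities are hard, no polynomial-time learner improves the exponent of $H$. Finally, one label per episode and a planning oracle suffice to learn every finite partially observable Markov decision process from polynomially many episodes.

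## 1 Introduction

Hidden Markov models (HMMs) and their controlled versions, partially observable Markov decision processes (POMDPs), are used in speech processing, genomics, medicine and robotics. Their central task is *filtering*, i.e., computing the conditional law of the current hidden state given the observations so far. For a known model, this is done by Bayes' rule. For an unknown model, the filter has to be learned, and the difficulty depends on what the training data reveal about the hidden states.

The two extremes are well understood. If no state is revealed, learning an HMM is as hard as learning parities with noise (Mossel & Roch, 2006), and learning a POMDP can require exponentially many episodes (Krishnamurthy et al., 2016). If all states are revealed after each episode, transitions can be counted and both obstacles disappear (Lee et al., 2023).

This raises the question of how much state information is needed. In this work, each trajectory carries *one* label, at a random time. No transition is ever observed, the model is not identifiable, and the log-likelihood is not concave. To our knowledge, it was open whether the filter of an arbitrary model can be learned efficiently from such data.

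### 1.1 Applications

Isolated labels arise whenever the state is much more expensive to measure than the observations. A patient is monitored daily but biopsied once. A machine reports sensor data continuously but is opened for a single inspection. Our filtering algorithm ignores the observations made after the label, so it also applies when the measurement ends the trajectory.

### 1.2 Contribution

We determine the optimal worst-case filtering error, with and without a restriction on the running time.

| Labels per trajectory | Unrestricted learners | Polynomial-time learners |
|---|---|---|
| all $H$ states | $HS^2O/n$ | $HS^2O/n$ |
| one state, at a uniform time | $HS^2O/n$ | $H^2S^2O/n$ |

The rates are capped at a constant and hold up to logarithmic factors. The lower bound in the last entry holds up to a factor $H^\alpha$, for every $\alpha>0$, and assumes the hardness of noisy parities. All other bounds are unconditional.

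Our algorithm (Section 3) solves a separate convex problem for each time step. It has logarithmic regret against the true filter, even under adaptively chosen policies (Theorem 4.3). Theorems 5.1 and 5.2 give the rest of the table. In Section 6, we reduce the hindsight information needed for reinforcement learning in general POMDPs from $H$ states per episode to one.

### 1.3 Related Work

Without labels, HMMs can be learned efficiently under nonsingularity conditions (Mossel & Roch, 2006; Hsu et al., 2012), or by sampling continuations of chosen prefixes (Mahajan et al., 2023; Liu & Moitra, 2025). We need neither. Partially labelled sequences are usually handled by expectation maximization (Scheffer et al., 2001), which has no global guarantee.

The closest work is Lee et al. (2023), where all states are revealed in hindsight. Cai et al. (2024) also use the state at every step of training, and Guo et al. (2023) use additional observations of every state. Shi et al. (2023) ask how much state information makes POMDPs tractable, and prove exponential lower bounds when only some *coordinates* of the state are revealed. Our results show that sparsity in *time* behaves differently. Rohatgi et al. (2025) found computational barriers to a good dependence on the horizon for misspecified autoregressive models. Our barrier occurs in a well-specified model with four states.

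Training one predictor per time step is due to Langford et al. (2009), Ross & Bagnell (2010) and Sun et al. (2016). For filters, these works give consistency with unlimited data, or bounds relative to the best update of the *learned* previous state. We compare with the true filter. For this we use that the true dynamics contract relative entropy, as Boyen & Koller (1998) did for approximate inference in a known model. Further tools are credited where they are used.

## 2 Problem Setting

### 2.1 Hidden Process, Observations and Policies

Let $\mathcal X,\mathcal Y,\mathcal A$ be finite sets of $S\ge2$ states, $O$ observations and $A$ actions. A *kernel* $G$ assigns to each $(x,a)$ a probability distribution $G(\cdot,\cdot\mid x,a)$ on $\mathcal X\times\mathcal Y$. We write $G^a$ for the corresponding column-stochastic $SO\times S$ matrix. The kernels form a polytope $\mathcal K$ of dimension at most
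$$d:=S^2OA.$$
A *model* is a sequence $M=(M_1,\dots,M_H)\in\mathcal K^H$.

A trajectory starts in a fixed, known state $X_0=x_0$; an unknown initial law can be absorbed into $M_1$. The observed history is $U_t:=(A_1,Y_1,\dots,A_t,Y_t)$. Under a model $M$ and a policy $\pi$, step $t$ draws
$$A_t\sim\pi_t(\cdot\mid U_{t-1}),\qquad (X_t,Y_t)\sim M_t(\cdot,\cdot\mid X_{t-1},A_t).$$
We denote the law of $(U_t,X_t)$ by $P_t^{M,\pi}$ and the unknown true model by $K$. HMMs are the case $A=1$, in which we omit $\pi$.

### 2.2 The Filter and its Error

The *filter* $q_t^M(\cdot\mid u)$ is the conditional law of $X_t$ given $U_t=u$ under $M$. It does not depend on the policy, and it satisfies $q_0^M=\delta_{x_0}$ and
$$q_t^M(x'\mid u,a,y)\ \propto\ \sum_x q^M_{t-1}(x\mid u)\,M_t(x',y\mid x,a).\tag{1}$$
We measure the error of $M$ at time $t$ by
$$D_t(M,\pi):=\operatorname{KL}\big(P_t^{K,\pi}\,\big\|\,P_t^{M,\pi}\big).$$
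By the chain rule, $D_t$ is the divergence between the laws of $U_t$ plus the filtering error $\mathbb E\operatorname{KL}(q_t^K(\cdot\mid U_t)\,\|\,q_t^M(\cdot\mid U_t))$. Hence it controls both.

For HMMs we also allow arbitrary candidate filters $f=(f_t)_{t\le H}$, which need not come from a model. Their error is
$$\operatorname{Err}(f):=\frac1H\sum_{t=1}^H\mathbb E\operatorname{KL}\big(q_t^K(\cdot\mid U_t)\,\big\|\,f_t(\cdot\mid U_t)\big),$$
where the expectation is over a fresh trajectory.

### 2.3 Training Data and Assumptions

Training consists of $n$ episodes. Before episode $i$, the learner outputs a model $M^i$, and a policy $\pi^i$ is chosen. This policy may depend arbitrarily on the past and on $M^i$. A trajectory is then drawn under $(K,\pi^i)$, and afterwards the learner receives $(U^i_H,\tau_i,X^i_{\tau_i})$.

**Assumption 1.** The label time $\tau_i$ is independent of the past, of $(M^i,\pi^i)$ and of the $i$-th trajectory. Moreover, $\mathbb P(\tau_i=t)=p_t>0$ for $1\le t\le H$.

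This assumption holds throughout. The labels are *uniform* if $p_t=1/H$ for all $t$.

**Remark 2.1.** The true model is not identifiable. Let the observations be constant and $X_1$ uniform. Keeping the state fixed and redrawing it uniformly at every step lead to the same law of the data.

A learner for HMMs is *efficient* if it runs in time polynomial in $S,O,H,n$ and returns a filter that can be evaluated in such time. The next assumption is the standard hardness of learning parities with noise (LPN). It is only used in Theorem 5.2.

**Assumption 2.** Let $s$ be uniform on $\mathbb F_2^k$. An LPN sample is a pair $(\xi,\langle\xi,s\rangle+e)$, where $\xi$ is uniform on $\mathbb F_2^k$ and $e\sim\operatorname{Ber}(1/8)$, independently. Every family of polynomial-size randomized circuits, given polynomially many independent samples, outputs $s$ with probability $k^{-\omega(1)}$.

## 3 The Stagewise Filter

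We give every time step its own objective, in which the learned filter of the previous step is a fixed input. In particular, a label at time $t$ is never used to adjust an earlier kernel.

### 3.1 Objective Functions

For a model $M$ with positive entries, the *theoretical* objective of step $t$ is
$$\Psi_t(G;M,\pi):=\mathbb E\Big[-\log\sum_x q^M_{t-1}(x\mid U_{t-1})\,G(X_t,Y_t\mid x,A_t)\Big],\qquad G\in\mathcal K,$$
where the expectation is under $(K,\pi)$. It involves $X_t$ but not $X_{t-1}$. Therefore, episode $i$ provides the *empirical* objective
$$\ell_i(G):=-\log\sum_x q^{M^i}_{t-1}(x\mid U^i_{t-1})\,G(X^i_t,Y^i_t\mid x,A^i_t),\qquad t=\tau_i.$$
The function $e^{-\ell_i}$ is linear in $G$, with nonnegative coefficients that sum to one.

### 3.2 Training

At each step we use the universal portfolio of Cover (1991), implemented by sampling as in Kalai & Vempala (2002). Let $\rho:=1/(n+1)$, let $G_0$ be the kernel with all entries $1/(SO)$, and set $\mathcal K_\rho:=(1-\rho)\mathcal K+\rho G_0$.

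**Definition 3.1 (Stagewise filter).** Let $\mu_t^i$ be the probability measure on $\mathcal K_\rho$ with density proportional to $\exp(-\sum_{j<i:\,\tau_j=t}\ell_j)$, and let $\bar M_t^i$ be its mean. Before episode $i$, the learner outputs kernels $M_t^i\in\mathcal K_\rho$, $1\le t\le H$, such that
$$\mathbb E\big[\|M_t^i-\bar M_t^i\|_\infty\,\big|\,\text{past}\big]\le\frac{\rho}{nSO}.\tag{2}$$

This takes time polynomial in $S,O,A,H,n$. Indeed, the coefficients of $\ell_i$ are computed by (1), and $\ell_i$ is convex and $(SO/\rho)$-Lipschitz on $\mathcal K_\rho$ for the entrywise maximum norm. Within its affine hull, $\mathcal K_\rho$ contains the Euclidean ball of radius $1/(2SO)$ around $G_0$ and lies in the ball of radius $\sqrt{SA}$. By Proposition A.1, we can thus sample from $\mu_t^i$ up to total variation distance $\zeta$. The average of $m$ such samples has expected error at most $\zeta+\sqrt{d/m}$, which gives (2) for polynomial $m$ and $1/\zeta$.

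## 4 Convergence Guarantees

The input of step $t$ is not the true filter, so its regression problem is misspecified. The first lemma shows that the inherited error is nevertheless passed on with factor one.

**Lemma 4.1.** For every model $M$ with positive entries, every policy $\pi$ and $1\le t\le H$,
$$D_t(M,\pi)\le D_{t-1}(M,\pi)+\Psi_t(M_t;M,\pi)-\Psi_t(K_t;M,\pi).$$

*Proof.* For a kernel $G$, let $Q^G$ be the law of $(U_t,X_t)$ obtained from $P_{t-1}^{M,\pi}$ by one step of $\pi$ and $G$. Writing $P_{t-1}^{M,\pi}(u)$ for the marginal of the history, we have
$$Q^G(u,a,y,x')=P_{t-1}^{M,\pi}(u)\,\pi_t(a\mid u)\sum_xq_{t-1}^M(x\mid u)\,G(x',y\mid x,a).$$
The laws $P_t^{K,\pi}$ and $Q^{K_t}$ are the images of $P_{t-1}^{K,\pi}$ and $P_{t-1}^{M,\pi}$ under the same Markov kernel. The data processing inequality yields
$$\operatorname{KL}(P_t^{K,\pi}\,\|\,Q^{K_t})\le D_{t-1}(M,\pi)<\infty.$$
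Moreover, $Q^{M_t}=P_t^{M,\pi}$, and the first two factors of $Q^G$ do not depend on $G$. Hence
$$D_t(M,\pi)-\operatorname{KL}(P_t^{K,\pi}\,\|\,Q^{K_t})=\Psi_t(M_t;M,\pi)-\Psi_t(K_t;M,\pi).\qquad\square$$

The next lemma follows the volume argument of Blum & Kalai (1999).

**Lemma 4.2.** Let $R:=d\log(n+1)+3$. For every $t$,
$$\mathbb E\sum_{i=1}^n\mathbf 1_{\{\tau_i=t\}}\big(\ell_i(M_t^i)-\ell_i(K_t)\big)\le R.$$

*Proof.* By linearity, $e^{-\ell_i(\bar M_t^i)}=\int e^{-\ell_i}\,d\mu_t^i$. The normalizing constants telescope, so on every realization
$$\prod_{i:\,\tau_i=t}e^{-\ell_i(\bar M_t^i)}=\int\prod_{i:\,\tau_i=t}e^{-\ell_i(G)}\,\mu_t^1(dG),$$
where $\mu_t^1$ is uniform on $\mathcal K_\rho$. Let $K':=(1-\rho)K_t+\rho G_0$. The subset $(1-\rho)K'+\rho\mathcal K_\rho$ of $\mathcal K_\rho$ has measure at least $\rho^d$, and its elements dominate $(1-\rho)^2K_t$ entrywise. Since $(1-\rho)^{2n}\ge e^{-2}$,
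$$\sum_{i:\,\tau_i=t}\big(\ell_i(\bar M_t^i)-\ell_i(K_t)\big)\le d\log(n+1)+2.$$
By (2) and the Lipschitz bound, replacing $\bar M_t^i$ by $M_t^i$ adds at most $1/n$ per episode in expectation. $\square$

Now we can state the first main result.

**Theorem 4.3.** For every true model, every adaptive choice of policies and every $t\le H$, the stagewise filter satisfies
$$\mathbb E\sum_{i=1}^nD_t(M^i,\pi^i)\le R\sum_{s=1}^t\frac1{p_s}.$$
In particular, for HMMs with uniform labels and an independent uniform index $I\in\{1,\dots,n\}$, the learner returning $q^{M^I}$ is efficient and
$$\mathbb E\operatorname{Err}\big(q^{M^I}\big)\le\frac{H^2\,\big(S^2O\log(n+1)+3\big)}{n}.$$

*Proof.* We remove the label mask through its independence and positivity, as Heiss et al. (2024) do for the squared loss. By Assumption 1, conditionally on the past and on $(M^i,\pi^i)$, the term $\mathbf 1_{\{\tau_i=s\}}(\ell_i(M_s^i)-\ell_i(K_s))$ has expectation
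$$p_s\big(\Psi_s(M_s^i;M^i,\pi^i)-\Psi_s(K_s;M^i,\pi^i)\big).$$
Lemmas 4.1 and 4.2 therefore give
$$\mathbb E\sum_iD_s(M^i,\pi^i)\le\mathbb E\sum_iD_{s-1}(M^i,\pi^i)+\frac R{p_s}.$$
Since $D_0=0$, the first claim follows by induction. The second one holds because $D_t$ dominates the filtering error. $\square$

**Remark 4.4 (Misspecification).** Let $A=1$ and let the trajectories be i.i.d. with an arbitrary law. Define $K_t$ as the conditional law of $(X_t,Y_t)$ given $X_{t-1}$, and compute $D_t$ and $\Psi_t$ under the actual law. By the chain rule, the data processing step in Lemma 4.1 gains the conditional mutual information $\iota_t$ between $(X_t,Y_t)$ and $U_{t-1}$ given $X_{t-1}$. Hence $\mathbb E D_t(M^I)\le\sum_{s\le t}(\iota_s+R/(np_s))$.

## 5 Optimality of the Rate

Throughout this section, $A=1$, $S\ge4$, $O\ge2$, and the labels are uniform.

### 5.1 A Common Construction

Let $m$ be the largest power of two with $4m\le S$, and set
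$$J:=\lfloor O/2\rfloor,\qquad N:=m^2J\ge S^2O/192,\qquad r:=1+\log_2m\le\log_2S.$$
We use the states $(v,g,z)\in\mathbb F_2\times\{0,1\}\times\{0,\dots,m-1\}$ and start from $(0,0,0)$. Other states are never visited.

Time is divided into *rounds* of $r$ steps. The first step of a round replaces $z$ by a fresh uniform value $z'$. It emits a pair $(j,y)$, where $j$ is a fresh uniform element of $\{1,\dots,J\}$ and $y$ is a bit. The law of $y$ and the updates of $v$ and $g$ in this step are specified below. The other $r-1$ steps keep the state and emit the binary digits of $z'$. Steps left over at the end keep the state and emit a fixed symbol.

We call $c=(z,z',j)$ the *cell* of the round. It is determined by the observations once the round has ended. Except in the very first round, it is uniform on $N$ values. Cells of pairwise nonadjacent rounds are mutually independent.

Let $w_t$ and $\hat w_t$ be the means of $(-1)^v$ under $q_t^K(\cdot\mid U_t)$ and $f_t(\cdot\mid U_t)$, where unused states count as $0$. Pinsker's inequality gives
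$$\operatorname{Err}(f)\ge\frac1{2H}\sum_{t=1}^H\mathbb E(\hat w_t-w_t)^2.\tag{3}$$

### 5.2 Unrestricted Learners

We first show that one label is statistically as good as all $H$ labels.

**Theorem 5.1.**

1. With one label per trajectory, there is a learner with $\mathbb E\operatorname{Err}\le(HS^2O\log(nH+1)+1)/n$ for every model. With all labels, an efficient learner achieves the same bound.
2. There is a universal $c_1>0$ with the following property. If $H\ge8\log_2S$, then for every learner, even with all labels, some model has
$$\mathbb E\operatorname{Err}\ge c_1\min\Big\{1,\frac{HS^2O}{n\log S}\Big\}.$$

*Proof.* **Step 1:** We prove the upper bound with a Bayesian mixture, as in Yang & Barron (1999).

Put the uniform prior on $\mathcal K^H$ and update it with the data $(\tau_j,U^j_{\tau_j},X^j_{\tau_j})$, $j<i$. Let $\bar P_t^i$ be the posterior mean of $P_t^M$. For $\epsilon:=1/(nH+1)$, the set $(1-\epsilon)K+\epsilon\mathcal K^H$ has prior mass at least $\epsilon^{Hd}$, and its elements satisfy $P_t^M\ge(1-\epsilon)^HP_t^K$. Telescoping as in Lemma 4.2 gives
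$$\sum_{i=1}^n\log\frac{P^K_{\tau_i}(U^i_{\tau_i},X^i_{\tau_i})}{\bar P^i_{\tau_i}(U^i_{\tau_i},X^i_{\tau_i})}\le Hd\log(nH+1)+1.$$
The $i$-th term has conditional expectation $\frac1H\sum_t\operatorname{KL}(P_t^K\|\bar P_t^i)$. This dominates the error of the filter given by the conditional laws of $\bar P_t^i$. We return this filter for a uniform $i$.

With all labels, the same argument applies to the laws of whole trajectories. The posterior is then a product of Dirichlet laws, and the predictive law is the model given by add-one transition counts.

**Step 2:** We define the models for the lower bound.

Number the rounds $0,\dots,T$, where $T:=\lfloor H/r\rfloor-1\ge H/(2r)$. Let
$$\eta^2:=\min\Big\{\frac N{8n},\frac1{4T}\Big\},\qquad\gamma:=\operatorname{artanh}\eta\in[\eta,2\eta].$$
The parameter consists of signs $\theta_l(c)$, one for each round $1\le l\le T$ and cell $c$. Round $0$ draws $v$ and $y$ uniformly and independently. Afterwards $v$ stays fixed, and $g$ is not used. In round $l\ge1$ with cell $c_l$, the sign $\sigma_l:=(-1)^{y_l}$ is drawn with mean $(-1)^v\eta\,\theta_l(c_l)$. Write $\mathbb P_0$ for the law with $\eta=0$.

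Fix $t\ge H/2$ and let $T'$ be the last round completed by time $t$. Then $T'\ge H/(2r)-2\ge T/4$. Given $v$, the density of $U_t$ with respect to $\mathbb P_0$ is
$$\prod_l\big(1+(-1)^v\eta_l\sigma_l\big),$$
where $\eta_l=\eta\,\theta_l(c_l)$ for $1\le l\le T'$. An unfinished round contributes one more factor, in which $\eta_l$ is the average of $\eta\,\theta_l(c)$ over the cells compatible with $U_t$. It follows that
$$w_t=\tanh\Big(\sum_l\sigma_l\operatorname{artanh}\eta_l\Big).$$
By the inequality of arithmetic and geometric means, the unconditional density of $U_t$ is at least $(1-\eta^2)^{T/2}\ge1/2$.

**Step 3:** We reduce filtering to the estimation of $\theta$.

The functions $\phi_{l,c}:=\sqrt N\,\sigma_l\mathbf 1_{\{c_l=c\}}$, $1\le l\le T'$, depend only on $U_t$ and are orthonormal under $\mathbb P_0$. Under $\mathbb P_0$ and given all cells, the signs are independent and uniform. Thus
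$$\theta_l(c_l)\,\mathbb E_0[w_t\sigma_l\mid\text{cells}]=\tfrac12\,\mathbb E_0\big[\tanh(Z+\gamma)-\tanh(Z-\gamma)\mid\text{cells}\big],$$
where $Z$ is the sum of the other terms in the formula for $w_t$. Its conditional second moment is at most $\gamma^2T\le1$, so $|Z|\le2$ with probability at least $3/4$. The right-hand side is therefore at least $c_0\eta$, where $c_0:=3/(4\cosh^23)$. Hence
$$\theta_l(c)\,\mathbb E_0[w_t\phi_{l,c}]\ge c_0\eta/\sqrt N.$$
Let $\hat\theta_l(c)\in\{\pm1\}$ be the sign of $\mathbb E_0[\hat w_t\phi_{l,c}]$, which depends only on the learner's output. For any fixed output, the density bound and Bessel's inequality give
$$\mathbb E(\hat w_t-w_t)^2\ge\frac{c_0^2\eta^2}{2N}\sum_{l=1}^{T'}\sum_c\mathbf 1_{\{\hat\theta_l(c)\ne\theta_l(c)\}}.$$

We conclude by Assouad's method (Tsybakov, 2009). If two parameters differ in one entry, the laws of $n$ fully labelled trajectories have divergence $2n\eta\gamma/N\le1/2$. Their total variation distance is thus at most $1/2$. For uniform $\theta$, each entry is then estimated wrongly with probability at least $1/4$. On average, the last display is at least $c_0^2\eta^2T/32$ for every $t\ge H/2$, and (3) proves the claim. $\square$

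### 5.3 Efficient Learners

The second main result shows that the additional factor $H$ in Theorem 4.3 is necessary. Like Mossel & Roch (2006), we let the hidden state compute a noisy parity. We place these computations in short blocks that are rarely active, and store the result for a long time. Labels then often show a result but rarely an intermediate value.

**Theorem 5.2.** Suppose that Assumption 2 holds. Fix $\alpha\in(0,1)$, $\kappa\ge1$ and an efficient learner that receives one label per trajectory. For all sufficiently large $H$ and all $S,O,n\le H^\kappa$, some model has
$$\mathbb E\operatorname{Err}\ge\min\Big\{\frac1{320},\frac{H^{2-\alpha}S^2O}{n}\Big\}.$$

*Proof.* **Step 1:** We define the models. Set
$$k:=\lceil H^{\alpha/4}\rceil,\quad L:=(k+1)r,\quad B:=\lfloor H/L\rfloor,\quad\delta:=\min\Big\{\frac1{2B},\frac{HN}{10nkL}\Big\}.$$
For large $H$ we have $B\ge2$. There are $B$ *blocks* of $L$ steps, each consisting of rounds $0,\dots,k$. The parameter consists of bits $\theta_{b,l}(c)$ for $1\le b\le B$, $1\le l\le k$ and all cells $c$. Block $b$ runs as follows.

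- Round $0$ draws $y\sim\operatorname{Ber}(\delta)$ and sets $g:=y$. If $y=1$, the block is *active* and $v$ is replaced by a fresh bit $e_b\sim\operatorname{Ber}(1/8)$. Otherwise $v$ is kept.
- Round $l\ge1$ draws $y_l$ uniformly and adds $g\,\theta_{b,l}(c_l)\,y_l$ to $v$.

We draw $\theta$ uniformly and bound the average error. Note that the observations are independent of $\theta$ and of the bits $e_b$.

For $bL\le t\le H$, let $E_{b,t}$ be the event that, in the test trajectory, $b$ is the last active block that has started by time $t$. These events are determined by $U_t$ and are disjoint for fixed $t$. Moreover,
$$\mathbb P(E_{b,t})\ge\delta(1-\delta)^B\ge\delta/2.$$
On $E_{b,t}$ we have
$$w_t=\tfrac34\chi,\qquad\chi:=(-1)^{\sum_{l=1}^k\theta_{b,l}(c_l)y_l},$$
where $c_l$ and $y_l$ belong to block $b$. In Steps 2 and 3 we show that
$$\mathbb E[\hat w_t\chi\mid E_{b,t}]\le\tfrac14+o(1),\tag{4}$$
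uniformly in $b,t,S,O,n$. Here the expectation includes $\theta$ and the training.

**Step 2:** We simulate training from LPN samples with an unknown secret $s\in\mathbb F_2^k$.

Fix $b$ and $t$. First draw the cells, the activations and the label times of all training trajectories. Call a trajectory *revealing* if block $b$ is active and contains its label time. The number $\nu$ of revealing trajectories satisfies
$$\mathbb E\nu=\frac{n\delta L}H\le\frac N{10k}.\tag{5}$$
Call $(l,c)$ *exposed* if some revealing trajectory has cell $c$ in round $l$ of block $b$. Each round has at most $\nu$ exposed cells. Draw uniform bits $\omega_l(c)$ and define, implicitly,
$$\theta_{b,l}(c):=\omega_l(c)+s_l\,\mathbf 1_{\{(l,c)\text{ is not exposed}\}}.$$
The parameters of the other blocks are drawn uniformly. Then $\theta$ is uniform and independent of $s$, the cells, the activations and the label times.

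The components $g$ and $z$ of every label are already known. The component $v$ depends on $s$ only if the label time lies after block $b$ and $b$ is the last active block started by then. All other trajectories, including the revealing ones, are simulated directly.

For each remaining trajectory, let $F$ be the set of rounds of block $b$ in which its cell is exposed. Draw LPN samples until one satisfies $\xi_l=0$ for all $l\in F$, and denote it by $(\xi,\langle\xi,s\rangle+e)$. In block $b$, set $y_l:=\xi_l$ for $l\notin F$. Draw all other bits $y_l$, $l\ge1$, uniformly. Then
$$\langle\xi,s\rangle+e+\sum_l\omega_l(c_l)y_l=e+\sum_l\theta_{b,l}(c_l)y_l.$$
The left-hand side is known, and we use it as $v$. This produces exactly the joint law of $\theta$ and the training data, on which we run the learner.

**Step 3:** We use the learned filter to predict a parity.

Given a uniform challenge $\xi^*\in\mathbb F_2^k$, draw the test observations conditionally on $E_{b,t}$, using $\xi^*$ as the bits $y_1,\dots,y_k$ of block $b$. We say that the simulation *fails* in any of the following cases.

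- We have $k\nu>N$. By (5), this has probability at most $1/10$.
- A cell of block $b$ in the test trajectory is exposed. By a union bound and (5), this has probability at most $1/10$.
- We have $k\nu\le N$, but more than $100n$ LPN samples are needed.

To bound the last probability, condition on the activations, the label times and the cells of the revealing trajectories. Each cell of another trajectory is exposed with probability at most $\nu/N$. The cells of the even rounds are independent, and so are those of the odd rounds. By the Cauchy–Schwarz inequality, the expected number of samples for this trajectory is at most
$$\mathbb E\,2^{|F|}\le(1+3\nu/N)^{k/2}\le e^{3/2}<5.$$
By Markov's inequality, the third case has probability at most $1/20$. In total, the simulation fails with probability at most $1/4$.

If it fails, we stop and output a uniform sign. Otherwise we output a random sign with mean $\hat w_t\,(-1)^{\sum_l\omega_l(c_l)\xi^*_l}$. In this case no test cell is exposed, so
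$$\chi=(-1)^{\sum_l\omega_l(c_l)\xi_l^*}\,(-1)^{\langle\xi^*,s\rangle}.$$
The correlation of our output with $(-1)^{\langle\xi^*,s\rangle}$ is therefore at least $\mathbb E[\hat w_t\chi\mid E_{b,t}]-1/4$.

Since $H\le k^{4/\alpha}$, the procedure is a randomized circuit of size polynomial in $k$, up to negligible rounding of its random choices. For each $k$, we hard-wire the values of $H,S,O,n,b,t$ that maximize the correlation. Assumption 2 and Proposition A.2 show that this maximum is at most $k^{-\omega(1)}$, which proves (4).

**Step 4:** We sum over the blocks.

By (4) and the Cauchy–Schwarz inequality, for large $H$,
$$\mathbb E\big[(\hat w_t-w_t)^2\mid E_{b,t}\big]\ge\big(\tfrac34-\mathbb E[\hat w_t\chi\mid E_{b,t}]\big)^2\ge\tfrac15.$$
The number of pairs $(b,t)$ with $bL\le t\le H$ is at least $LB(B-1)/2\ge HB/8$. With (3) and $B\ge H/(2L)$, we obtain
$$\mathbb E\operatorname{Err}\ge\frac{\delta B}{160}\ge\min\Big\{\frac1{320},\frac{H^2N}{3200\,nkL^2}\Big\}.$$
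Finally, $N\ge S^2O/192$, and $kL^2$ is at most a constant times $H^{3\alpha/4}\log^2H$. The claim thus holds on average over $\theta$, and hence for some $\theta$. $\square$

**Remark 5.3.** Our kernels allow the observation to depend on both the old and the new state. Take $S=4$ and $O=2$, and store the last observation in the state. This gives HMMs with eight states whose emissions depend only on the current state. The exponents of $H$ in Theorems 5.1 and 5.2 therefore also hold under that convention.

## 6 Implications for Reinforcement Learning

Theorem 4.3 controls the error under the policies that are actually played. We now choose them so that the learned model is accurate under *every* policy.

Like Lee et al. (2023), we use a planning oracle. It returns an optimal deterministic policy of a fully specified POMDP, whose unobserved rewards depend on the state and the action. We combine an online-to-confidence-set conversion (Abbasi-Yadkori et al., 2012) with a piecewise linear reward on beliefs (Araya-López et al., 2010).

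**Theorem 6.1.** Let the labels be uniform. There is an algorithm that runs $n$ episodes and returns a model $G$ such that, with probability at least $2/3$,
$$\max_{t\le H}\ \sup_\pi\big\|P_t^{K,\pi}-P_t^{G,\pi}\big\|_1\le c_2\,\frac{H^4S^4O^{3/2}A\log(n+1)}{\sqrt n},$$
where $c_2$ is universal. Each episode takes polynomially many arithmetic operations, including square roots, and one oracle call with $S$ states, $O$ observations and $2SA$ actions.

In particular, if the right-hand side is at most $\varepsilon$, then for every reward that is a $[0,1]$-valued function of $U_H$, an optimal policy for $G$ is $\varepsilon$-optimal for $K$.

*Proof.* **Step 1:** We define the algorithm.

We run the stagewise filter throughout, and write $q_{i,t}:=q_{t-1}^{M^i}(\cdot\mid U^i_{t-1})$ and $q^*_{i,t}:=q_{t-1}^K(\cdot\mid U^i_{t-1})$. Set $\beta:=8H^2R$ and $\lambda:=\beta/S\ge1$. Before episode $i$, solve the convex quadratic programs
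$$G_t^i\in\operatorname*{argmin}_{G\in\mathcal K}\sum_{j<i}\big\|(G-M_t^j)^{A_t^j}q_{j,t}\big\|_2^2.$$
Define
$$\Lambda^i_{t,a}:=\lambda\operatorname{Id}+\sum_{j<i:\,A_t^j=a}q_{j,t}q_{j,t}^\top,$$
and let $C^i_{t,a}$ be a Cholesky factor with $(C^i_{t,a})^\top C^i_{t,a}=(\Lambda^i_{t,a})^{-1}$. Its operator norm is at most $\lambda^{-1/2}$. For a model $M$, set
$$W^i(M,\pi):=\sum_{t=1}^H\sum_{u,a}\pi_t(a\mid u)\,\big\|C^i_{t,a}P_{t-1}^{M,\pi}(u,\cdot)\big\|_\infty.$$

The policy $\pi^i$ maximizes $W^i(G^i,\cdot)$. To find it with one oracle call, enlarge the actions to triples $(a,x',\sigma)\in\mathcal A\times\mathcal X\times\{\pm1\}$, where only $a$ affects the dynamics. At step $t$, give the reward $\sigma\,C^i_{t,a}(x',X_{t-1})$. Maximizing over $(x',\sigma)$ for each history produces the maximum norm. Finally, we return $G:=G^I$ for an independent uniform index $I$.

**Step 2:** We derive a confidence bound. Let
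$$Z_t:=\sum_{i=1}^n\big\|(M_t^i-K_t)^{A_t^i}q_{i,t}\big\|_2^2.$$
With $a=A_t^i$, the $i$-th norm is at most
$$\|(M_t^i)^aq_{i,t}-K_t^aq^*_{i,t}\|_1+\|q^*_{i,t}-q_{i,t}\|_1.$$
By the chain rule and Pinsker's inequality, these two terms have conditional second moments at most $2D_t(M^i,\pi^i)$ and $2D_{t-1}(M^i,\pi^i)$. Theorem 4.3 therefore gives
$$\mathbb EZ_t\le\beta,\qquad\mathbb E\sum_i\|q^*_{i,t}-q_{i,t}\|_1^2\le\beta.\tag{6}$$

Let $\Delta:=(G_t^i-K_t)^a$ for any action $a$. Since $K_t$ is feasible in the quadratic program, the triangle inequality gives $\sum_{j<i:\,A^j_t=a}\|\Delta q_{j,t}\|_2^2\le4Z_t$. Together with $\|\Delta\|_F^2\le2S$, this yields $\operatorname{tr}(\Delta\Lambda^i_{t,a}\Delta^\top)\le4Z_t+2\beta$. Comparing norms, we obtain for all $i,t,a$ and $v\in\mathbb R^S$ that
$$\|(G_t^i-K_t)^av\|_1\le\Gamma\,\|C^i_{t,a}v\|_\infty,\qquad\Gamma^2:=S^2O\big(4\max_tZ_t+2\beta\big).\tag{7}$$
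Here $\Gamma^2\ge\lambda$, and $\mathbb E\Gamma^2\le6HS^2O\beta$ by (6).

**Step 3:** We bound the error under all policies.

Stochastic matrices contract the $1$-norm. Hence any two models satisfy
$$\|P_t^{M,\pi}-P_t^{M',\pi}\|_1\le\|P_{t-1}^{M,\pi}-P_{t-1}^{M',\pi}\|_1+\sum_{u,a}\pi_t(a\mid u)\,\|(M_t-M'_t)^aP_{t-1}^{M,\pi}(u,\cdot)\|_1.$$
We apply this to $K$ and $G^i$ in both orders. With (7), we get for all $t$ and $\pi$
$$\|P_t^{K,\pi}-P_t^{G^i,\pi}\|_1\le\Gamma\min\{W^i(K,\pi),W^i(G^i,\pi)\}.\tag{8}$$
Let $V_i:=W^i(K,\pi^i)$. The bound on the operator norms and (8) give
$$W^i(G^i,\pi^i)\le V_i+H\lambda^{-1/2}\Gamma V_i\le2H\lambda^{-1/2}\Gamma V_i.$$
Since $\pi^i$ maximizes $W^i(G^i,\cdot)$, a second application of (8) shows that
$$\max_t\sup_\pi\|P_t^{K,\pi}-P_t^{G^i,\pi}\|_1\le2H\lambda^{-1/2}\Gamma^2V_i.\tag{9}$$

**Step 4:** We bound $V_I$.

Write $C_{i,t}:=C^i_{t,A_t^i}$. Then $V_i$ is the conditional expectation, given the past, of $\sum_t\|C_{i,t}q^*_{i,t}\|_\infty$. Moreover,
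$$\|C_{i,t}q^*_{i,t}\|_\infty\le\|C_{i,t}q_{i,t}\|_2+\lambda^{-1/2}\|q^*_{i,t}-q_{i,t}\|_1.$$
Episode $i$ multiplies $\det\Lambda^i_{t,A^i_t}$ by $1+\|C_{i,t}q_{i,t}\|_2^2\le2$. Over all episodes, each of the $A$ determinants of step $t$ grows by a factor of at most $(n+1)^S$. Since $x\le2\log(1+x)$ on $[0,1]$,
$$\sum_i\|C_{i,t}q_{i,t}\|_2^2\le2SA\log(n+1).$$
With (6) and the Cauchy–Schwarz inequality, we conclude that
$$\mathbb EV_I\le3H\sqrt{SA\log(n+1)/n}.$$
By Markov's inequality, with probability at least $2/3$, both $\Gamma^2$ and $V_I$ are at most six times the bounds on their expectations. Inserting these bounds, $\lambda=\beta/S$ and $\beta=8H^2R$ into (9) completes the proof. $\square$

## 7 Conclusion

One label per trajectory makes the optimal filter of every finite HMM learnable in polynomial time. With a planning oracle, it also makes every finite POMDP learnable from polynomially many episodes. For filtering, dropping the other $H-1$ labels costs only logarithmic factors statistically. For efficient learners it costs essentially a factor $H$, provided that noisy parities are hard.

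Our lower bounds use time-dependent kernels and label times that the learner cannot choose. The optimal rates for time-homogeneous models and for actively chosen labels remain open. So does the optimal polynomial in Theorem 6.1, where our bound is larger than the one known under full hindsight.

## Appendix A: Sampling and Parity Prediction

We state the two published algorithmic results used above.

**Proposition A.1** (Applegate & Kannan, 1991; Lovász & Vempala, 2007). Let $\mathcal C\subset\mathbb R^p$ be a convex body, given by a membership oracle, that contains a known ball of radius $r_0$ and lies in the concentric ball of radius $r_1$. Let $F$ be convex and $L$-Lipschitz on $\mathcal C$, given by an evaluation oracle. Then one can draw a point of $\mathcal C$ whose law is within total variation distance $\zeta$ of the law with density proportional to $e^{-F}$. The running time is polynomial in $p$, $r_1/r_0$, $Lr_1$ and $1/\zeta$.

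**Proposition A.2** (Goldreich & Levin, 1989). Let $s\in\mathbb F_2^k$ and a string $\mathcal D$ of polynomial length be jointly distributed, and let $\xi^*$ be independent and uniform on $\mathbb F_2^k$. Suppose that a polynomial-size randomized circuit computes $\langle\xi^*,s\rangle$ from $(\mathcal D,\xi^*)$ with probability at least $1/2+\epsilon$. Then a randomized circuit of size polynomial in $k/\epsilon$ computes $s$ from $\mathcal D$ with probability at least $1/\operatorname{poly}(k/\epsilon)$.
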